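# Locating the Sharp Threshold for Gradient Descent on Baire Distances of Multi-Channel Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Bradley and Braun showed that gradient descent finds the channel permutations minimising the sum of pairwise Baire distances when the base $\epsilon$ is below an unspecified constant. For $m$ records over a fixed alphabet of $q\ge2$ letters, the best constant valid for all data is shown to be $\theta_q m^{-2}+O(m^{-3})$, where $\theta_q=6+2/(q-1)$. The same value is a computational threshold for data on which the descent meets no ties. For such data with $n$ channels and $\epsilon\le\theta_q/(m^2+40)$, the optimum is found in time $O(nm\log m)$. For $\epsilon\ge\theta_qm^{-2}+m^{-5/2}$, the Strong Exponential Time Hypothesis excludes time $2^{(1-\eta)n}m^{O(1)}$ for every $\eta>0$, so that searching through all channel subsets is essentially optimal. For unrestricted alphabets and exponentially large $m$, we also prove an unconditional lower bound of order $2^n$ for algorithms which access only coincidence counts.

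## Keywords

**Ultrametrics, Baire Distance, Gradient Descent, Contingency Tables, Lower Bounds**

## 1. Introduction

Hierarchical clustering with the Baire distance groups records by their common initial subwords [1]. The resulting hierarchy depends on the order of the channels, and Bradley and Braun [2] proposed choosing the order which minimises the sum of all pairwise distances. They gave two methods. Dijkstra's algorithm works for every base $\epsilon$, but runs on a graph with $2^n$ vertices. Gradient descent follows one path in this graph in time $O(n^2m^2)$, where $m$ is the number of records. Their Theorem 2.12 says that the descent, with all ties followed, is optimal for $\epsilon$ below some data-dependent constant $C$. They give no estimate for $C$, and state their belief that no polynomial-time algorithm finds the minimum for all $\epsilon$ below a prescribed threshold.

In this article we determine how far the gradient descent theorem can be extended. A routine root bound shows that $C$ can be taken of order $m^{-2}$. Our first result is the exact leading constant: if each channel takes at most $q$ values, then the worst-case threshold is asymptotic to $\theta_q/m^2$ with $\theta_q=6+2/(q-1)$. This is $8/m^2$ for binary data, and becomes $6/m^2$ for unrestricted alphabets (Theorem 3.4). The constant comes from a sharp inequality for contingency tables.

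Our second result is that no other method does substantially better than the two in [2] in its dependence on $n$. Fix $q$, and consider data on which the descent meets no ties. Up to $\theta_q/(m^2+40)$ the optimum can be found in nearly linear time (Theorem 2.10). From $\theta_qm^{-2}+m^{-5/2}$ onwards, the factor $2^n$ cannot be lowered to $2^{(1-\eta)n}$ under the Strong Exponential Time Hypothesis (SETH) [3] (Theorem 3.6). If ties are allowed, then this lower bound holds even in the limit $\epsilon\to0$, so the polynomial run-time stated in [2] for the asymptotic minimum needs a restriction on ties. For unrestricted alphabets and exponentially many records, an unconditional bound holds for all algorithms which read only the weights of the graph (Theorem 3.8).

The cost function is a discounted relative of the minimum linear ordering problems of [4], for which NP-hardness results are given in [5]. Ordering attributes so as to minimise the size of a trie is also NP-hard [6]. Tight bounds of the form $2^n$ under SETH are known for subset problems such as Hitting Set [7], and an oracle bound of this form for interval ordering appears in [8]. Thresholds at the opposite end $\epsilon\to1$ are studied for Markov decision processes [9]. These works concern other cost functions, and we know of no earlier determination of the threshold in [2]. Hook-shaped tables, which are extremal for our inequality, occur in extremal questions on the Rand index in [10] [11]. We also borrow the weight-shifting idea of [12] and the "smaller half" technique of [13].

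## 2. The Threshold for Gradient Descent

We first recall the setting of [2] and then prove an inequality for contingency tables. It is used to show that gradient descent is optimal for all $\epsilon\le\theta_q/(m^2+40)$.

### 2.1. Baire Distance and Gradient Descent

A *data set* is a set $X$ of $m$ records together with a set $N$ of $n$ channels, each of which is a function on $X$. As in [2], different records may have the same values in all channels. The data are *$q$-ary* if every channel takes at most $q$ values. Here $2\le q\le\infty$, and $q=\infty$ means no restriction. Put

$$\theta_q=6+\frac{2}{q-1},\qquad \gamma_q=\frac{2}{\theta_q}=\frac{q-1}{3q-2},$$

with $\theta_\infty=6$ and $\gamma_\infty=1/3$. Thus $6\le\theta_q\le8$ and $1/4\le\gamma_q\le1/3$.

A permutation $\sigma=(\sigma(1),\dots,\sigma(n))$ of $N$ turns each record into a word. Let $\ell^\sigma(x,y)$ be the length of the longest common initial subword of $x$ and $y$. For $\epsilon\in(0,1)$, the permutation $\sigma$ is *optimal* if it minimises

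$$E^\sigma(\epsilon)=\sum_{x,y\in X}\epsilon^{\ell^\sigma(x,y)}.$$

For $I\subseteq N$, let $c(I)=c_X(I)$ be the number of ordered pairs in $X^2$ which agree on all channels of $I$. We write $I+i$ for $I\cup\{i\}$ and $c(i)$ for $c(\{i\})$. The sets $I_\nu^\sigma=\{\sigma(1),\dots,\sigma(\nu)\}$ are the *prefixes* of $\sigma$. Since $\epsilon^\ell=1-(1-\epsilon)\sum_{\nu=1}^{\ell}\epsilon^{\nu-1}$, we have

$$E^\sigma(\epsilon)=m^2-(1-\epsilon)F^\sigma(\epsilon),\qquad F^\sigma(\epsilon)=\sum_{\nu=1}^n c(I^\sigma_\nu)\,\epsilon^{\nu-1}.\tag{1}$$

So the task is to maximise $F^\sigma(\epsilon)$. In the graph $\Gamma_\Delta$ of [2], the vertex $I$ has weight $c(I)$, and the edge from $I$ to $I+i$ has weight $c(I)-c(I+i)$.

**Definition 2.1.** *A permutation is asymptotically optimal if its profile $(c(I_1^\sigma),\dots,c(I_n^\sigma))$ is lexicographically maximal. The set of these permutations is denoted by $\mathcal S$. The data are tie-free if, starting from $\varnothing$ and always following an edge of least weight, this edge is unique at every step.*

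**Remark 2.2.** Algorithm 2.10 of [2] retains all edges of least weight at each level, and its complete paths form the set $\mathcal S$. Algorithm 2.17 of [2], which has run-time $O(n^2m^2)$, follows a single path. On tie-free data, $\mathcal S$ has one element and the two algorithms agree.

**Definition 2.3.** *The threshold $C_q(m)$ is the supremum of all $C\le1$ with the following property: for all $q$-ary data with $m$ records and any number of channels, the elements of $\mathcal S$ are optimal whenever $0<\epsilon<C$.*

**Example 2.4.** Take $m=4t\ge8$ records with binary channels $g,s,s'$, where $s'$ is a copy of $s$. Let the contingency table of $g$ (rows) against $s$ (columns) be

$$\begin{pmatrix}t+1&t\\ t-1&t\end{pmatrix}.$$

Then $c(g)=8t^2+2$, $c(s)=c(\{s,s'\})=8t^2$ and $c(\{g,s\})=4t^2+2$. The descent begins with $g$, but

$$F^{(s,s',g)}(\epsilon)-F^{(g,s,s')}(\epsilon)=-2+(4t^2-2)\epsilon .$$

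Hence $C_2(m)\le 8/(m^2-8)$ for these $m$.

### 2.2. An Inequality for Contingency Tables

In Example 2.4, a minimal gain in one step is followed by a large loss in the next. To bound such a loss, define for a non-negative matrix $p=(p_{ij})$

$$\operatorname{row}(p)=\sum_i\sum_{j\ne j'}p_{ij}p_{ij'},\qquad \operatorname{col}(p)=\sum_j\sum_{i\ne i'}p_{ij}p_{i'j},$$

where the inner sums run over ordered pairs. If $p$ is the contingency table of two partitions, these numbers count the pairs which are joined by one partition and separated by the other. Their sum is the Mirkin distance, cf. [10]. We need their product.

**Lemma 2.5.** *Let $p$ be a finite non-negative matrix with total sum $w$ and at most $q$ non-zero entries in each row and each column. Then*

$$\sqrt{\operatorname{row}(p)\operatorname{col}(p)}\le\gamma_q w^2 .$$

*Proof.* Since $\gamma_q$ increases with $q$, we may assume that $q$ is finite.

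Let $q=2$. Join two non-zero entries if they share a row or a column. This graph is a union of two matchings, so it is bipartite. If its sides have sums $a$ and $w-a$, then $\operatorname{row}(p)+\operatorname{col}(p)\le2a(w-a)\le w^2/2$. The assertion follows from the inequality of arithmetic and geometric means.

Now let $q\ge3$, so that $\gamma_q\ge2/7$. Suppose that three non-zero entries lie in three different rows and three different columns. With the other entries fixed, $\operatorname{row}(p)$ and $\operatorname{col}(p)$ are affine functions of these three. Hence there is a non-zero direction in $\mathbb R^3$ along which both are constant. After a change of sign, its coordinates have sum at most zero, so one of them is negative. Move in this direction until an entry vanishes. The support shrinks, and $w$ does not increase.

By repetition we may assume that there are no three such entries. König's theorem says that the least number of rows and columns covering the support equals the largest number of non-zero entries in pairwise different rows and columns. So the support is covered by two lines. Normalise to $w=1$. Up to transposition there are two cases.

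*Two rows.* Let the rows have sums $U$ and $1-U$, and Euclidean norms $\alpha$ and $\beta$. Then $\alpha\le U\le1-\beta$, and

$$\operatorname{col}(p)\le2\alpha\beta,\qquad \operatorname{row}(p)=U^2+(1-U)^2-\alpha^2-\beta^2 .$$

The last expression is convex in $U$, so it is bounded by its value at an endpoint. After exchanging the rows if necessary, $\operatorname{row}(p)\le(1-\beta)^2-\alpha^2$. Maximising first over $\alpha$ and then over $\beta$ gives

$$\operatorname{row}(p)\operatorname{col}(p)\le2\alpha\beta\big((1-\beta)^2-\alpha^2\big)\le\frac{4}{3\sqrt3}\,\beta(1-\beta)^3\le\frac{3\sqrt3}{64}<\Big(\frac27\Big)^2 .$$

*A row and a column.* Let $z$ be their common entry, and let $a$ and $b$ be the sums of the other entries of the row and of the column. If $z=0$, then $\sqrt{\operatorname{row}(p)\operatorname{col}(p)}\le ab\le1/4$. Otherwise each of the two arms has at most $q-1$ non-zero entries. With $\lambda=1-1/(q-1)$, the Cauchy–Schwarz inequality yields

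$$\operatorname{row}(p)\le a(2z+\lambda a),\qquad \operatorname{col}(p)\le b(2z+\lambda b).$$

Put $t=(a+b)/2$, so that $z=1-2t$. Applying the inequality of means twice, we obtain

$$\sqrt{\operatorname{row}(p)\operatorname{col}(p)}\le t(2z+\lambda t)=2t-(4-\lambda)t^2\le\frac1{4-\lambda}=\gamma_q .\qquad\square$$

**Example 2.6.** For finite $q$, equality holds for the $q\times q$ table

$$H_q=\begin{pmatrix}q&1&\cdots&1\\1&0&\cdots&0\\ \vdots&\vdots&&\vdots\\1&0&\cdots&0\end{pmatrix}.$$

Indeed, $w=3q-2$ and $\operatorname{row}(H_q)=\operatorname{col}(H_q)=(q-1)(3q-2)$.

### 2.3. Finding Optimal Permutations below the Threshold

In the presence of ties, two permutations can have equal initial profiles and yet quite different prefixes. The next lemma reduces their comparison to a single table.

**Lemma 2.7.** *Let the data be $q$-ary, and let $\sigma\in\mathcal S$ and $\tau\notin\mathcal S$ have prefixes $I_\nu$ and $J_\nu$. Let $\mu$ be the first index at which their profiles differ. Then $\mu<n$, and*

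$$c(I_\mu)-c(J_\mu)\ge2,\qquad c(J_{\mu+1})-c(I_{\mu+1})\le\gamma_qm^2 .$$

*Proof.* We have $\mu<n$ because $I_n=J_n$. The first inequality holds because $c(I_\mu)>c(J_\mu)$ and every count is congruent to $m$ modulo $2$.

Let $j\le\mu$ be the least index with $s:=\tau(j)\notin I_\mu$. Put $P=J_{j-1}\subsetneq I_\mu$, and choose $g\in I_\mu\setminus P$. Let $p$ be the contingency table whose rows are the classes of records agreeing on $P+g$, and whose columns are the classes agreeing on $P+s$. The non-zero entries of a row belong to different values of $s$, and those of a column to different values of $g$. So Lemma 2.5 applies, with $w=m$ and

$$\operatorname{row}(p)=c(P+g)-c(P+g+s),\qquad \operatorname{col}(p)=c(P+s)-c(P+g+s).$$

Put $\delta=c(J_{\mu+1})-c(I_{\mu+1})$. Lexicographic maximality gives $c(I_{\mu+1})\ge c(I_\mu+s)$. Therefore

$$\delta\le c(J_\mu)-c(I_\mu+s)\le c(I_\mu)-c(I_\mu+s)\le\operatorname{row}(p).\tag{2}$$

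The last step holds because a pair which agrees on $I_\mu$ but not on $s$ also agrees on $P+g$ but not on $s$.

If $j=\mu$, then $P+s=J_\mu$ and $P+g=I_\mu$, so the first inequality in (2) says that $\delta\le\operatorname{col}(p)$. If $j<\mu$, then the profile of $\tau$ is lexicographically maximal up to and including position $j$. Hence $c(P+s)\ge c(P+g)$, which gives $\operatorname{col}(p)\ge\operatorname{row}(p)\ge\delta$. In both cases $\delta\le\min\{\operatorname{row}(p),\operatorname{col}(p)\}\le\gamma_qm^2$. □

**Theorem 2.8.** *For $q$-ary data and $0<\epsilon\le\theta_q/(m^2+40)$, the optimal permutations are exactly the elements of $\mathcal S$.*

*Proof.* All elements of $\mathcal S$ have the same cost. Take $\sigma,\tau,\mu$ as in Lemma 2.7. Since all counts lie in $[0,m^2]$ and $\epsilon\le1/5$,

$$\frac{F^\sigma(\epsilon)-F^\tau(\epsilon)}{\epsilon^{\mu-1}}\ge2-\gamma_qm^2\epsilon-\frac{m^2\epsilon^2}{1-\epsilon}\ge\frac{80}{m^2+40}-\frac{80m^2}{(m^2+40)^2}>0 .\qquad\square$$

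A descent path can be computed without listing the pairs of records. We use the technique of [13], and count operations on words of $O(\log(nm))$ bits.

**Algorithm 2.9.** *Input.* Data over the alphabet $\{0,\dots,q-1\}$.

*Step 0.* Set $I=\varnothing$. Maintain the partition of $X$ into classes agreeing on $I$. For every class, channel $i$ and letter, maintain the number of records in the class having this letter in channel $i$. For each $i$, also maintain the sum of the squares of these counters, which equals $c(I+i)$.

*Step $\nu\ge1$.* Append to the permutation, and add to $I$, all unused channels with $c(I+i)=c(I)$. Stop if no channel remains. Otherwise append an unused channel with largest $c(I+i)$, add it to $I$, and split the classes by it. A largest part of each class keeps the old counters. The records of the other parts are moved to new counters.

*Output.* The permutation of a descent path.

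**Theorem 2.10.** *For fixed finite $q$ and $m\ge2$, Algorithm 2.9 has run-time $O(nm\log m)$. On tie-free data, its output is the unique optimal permutation for all $\epsilon\le\theta_q/(m^2+40)$.*

*Proof.* Channels with $c(I+i)=c(I)$ give edges of weight zero and do not alter the partition. So the algorithm follows a descent path. Every step but the last properly refines the partition, so there are $O(\min\{n,m\})$ steps. Apart from allocating counters and moving records, each costs $O(n+m)$. Initialisation and allocation cost $O(nm)$ in total. Moving a record costs $O(n)$, including the update of the sums of squares. Each move at least halves the size of the record's class, so a record moves at most $\log_2m$ times. The second assertion follows from Theorem 2.8. □

## 3. Lower Bounds above the Threshold

We now show that an arbitrary instance can be embedded in tie-free data in such a way that it governs the optimum as soon as $\epsilon$ slightly exceeds $\theta_q/m^2$. The construction is given first. It is then applied to run-time complexity and to the number of weights which an algorithm must read.

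### 3.1. Methodology

The idea is to add a decoy channel $g$ which wins one step of the descent by exactly two pairs. After this choice the descent has no ties, but it suffers the largest loss allowed by Lemma 2.5, up to lower-order terms. Three further channels separate the parts of the construction.

**Construction 3.1.** Let $q$ be finite, and let $Y$ be a data set with at least three records and channels $K=\{1,\dots,k\}$, where $k\ge2$. Choose $i^*\in K$ with $c_Y(i^*)$ maximal, and put

$$\Lambda=k(k+1)/2,\qquad M=(k\Lambda)^2+|Y|^2+4 .$$

The data set $X$ has the $n=k+4$ channels in $K\cup\{g\}\cup\Phi$, where $\Phi=\{f_1,f_2,f_3\}$. It is the disjoint union of parts $Y_0,Y_1,Y_2,Y_3$, and $f_t$ is the indicator function of $Y_t$. The other channels are defined as follows.

1. $Y_1$ consists of two records with $g=0$. One is $0$ and the other is $1$ in every channel of $K$.
2. $Y_2$ is $Y$, with $g$ a copy of $i^*$.
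3. $Y_3$ is binary. It contains $M$ records which vanish on $K+g$. For each $i\in K$ it also contains $\Lambda$ records which are $1$ in channel $i$ and $0$ in the rest of $K$. Exactly $i$ of these $\Lambda$ records have $g=1$.
4. Put $u=|Y_1|+|Y_2|+|Y_3|$ and $v=u+q$, and choose any integer $m\ge16vn$. The part $Y_0$ has $m_0=m-u$ records, and on it all channels of $K$ are equal. Their contingency table against $g$, over the letters $0,\dots,q-1$, is $\lfloor m_0/(3q-2)\rfloor H_q$, with the remaining records added to the upper left entry.

Thus $X$ has $m$ records. It is $q$-ary if $Y$ uses only the letters $0,\dots,q-1$.

Write $c_t$ for the counts within $Y_t$. The table of $Y_0$ is symmetric, so there are numbers $a,b$ with

$$c_0(I)=\begin{cases}m_0^2&\text{if $I$ meets neither $K$ nor $\{g\}$},\\ a&\text{if $I$ meets exactly one of them},\\ a-b&\text{if $I$ meets both.}\end{cases}\tag{3}$$

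The $b$ pairs which agree on $g$ but not on $K$ are among the $m_0^2-a$ pairs which disagree on $K$. Hence $m_0^2-a\ge b$. By Example 2.6,

$$b\ge\gamma_q(m-u-3q)^2\ge\gamma_qm^2-m(u+2q).$$

Using $u\le m$, $\gamma_q\ge1/4$ and $m\ge16vn$, we get

$$b-u^2\ge\gamma_qm^2-2vm>2umn .\tag{4}$$

Counting the pairs outside $Y_0^2$ gives

$$0\le c_X(I)-c_0(I)\le2um\quad\text{for all }I.\tag{5}$$

If $I\supseteq\Phi$, then different parts are separated, so

$$c_X(I)=\sum_{t=0}^3c_t(I),\qquad 0\le c_X(I)-c_0(I)\le u^2.\tag{6}$$

**Lemma 3.2.** *The data set $X$ is tie-free, and its descent path is $(f_1,f_2,f_3,g,k,k-1,\dots,1)$. Moreover, $c_X(\Phi+g)=c_X(\Phi+i^*)+2$.*

*Proof.* Suppose that only channels of $\Phi$ have been used, and let $m'\ge m_0>2u$ be the size of the class containing $Y_0$. An unused $f_t$ gives an edge of weight $2|Y_t|(m'-|Y_t|)\le2um$. This weight is strictly increasing in $t$, because $|Y_1|<|Y_2|<|Y_3|<m'/2$. Every channel outside $\Phi$ gives weight at least $b>2um$. So the first three steps are unique and as stated.

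For $i\in K$ we have $c_0(g)=c_0(i)$ and $c_1(g)=c_1(i)+2$. Also $c_3(g)=c_3(i)$, because both channels have exactly $\Lambda$ ones on $Y_3$. Hence

$$c_X(\Phi+g)-c_X(\Phi+i)=2+c_Y(i^*)-c_Y(i)\ge2 .$$

This settles the fourth step and the last assertion.

Finally, let $\varnothing\ne I\subseteq K$. Besides the $M$ zero records, exactly $\sum_{i\in K\setminus I}(\Lambda-i)$ records of $Y_3$ vanish on $I+g$. Thus

$$c_X\big(\Phi\cup(I+g)\big)=a-b+M^2+2M\sum_{i\in K\setminus I}(\Lambda-i)+\rho(I),$$

where $0\le\rho(I)\le4+|Y|^2+(k\Lambda)^2=M$. At each further step, the largest unused $i$ therefore wins by at least $2M-M>0$. □

**Lemma 3.3.** *Let $\theta_qm^{-2}+128vm^{-3}<\epsilon<1$. Then every optimal permutation for $X$ consists of the channels of $\Phi$, followed by a permutation of $K$ which is optimal for $Y$ at the same base, followed by $g$.*

*Proof.* Since $\theta_q\le8$ and $m\ge16v$, inequality (4) gives

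$$\epsilon(b-u^2)>2\Big(1+\frac{16v}{m}\Big)\Big(1-\frac{8v}{m}\Big)\ge2 .\tag{7}$$

Let $\sigma$ be optimal. Suppose that its first channel outside $\Phi$ has position $j\le3$. Move a later channel of $\Phi$ to position $j$, shifting the intermediate channels back. The shorter prefixes are unchanged. At position $j$, the count $c_0$ rises by at least $b$. At later positions $c_0$ does not fall, since the intersection of the prefix with $K+g$ can only shrink. By (4) and (5), $F$ increases by at least $\epsilon^{j-1}(b-2umn)>0$, a contradiction. So $\sigma$ begins with $\Phi$.

Suppose that $\sigma(4)=g$. Replace the part after $\Phi$ by $i^*$, then the rest of $K$, then $g$. The count at position $4$ falls by $2$. By (3) and (6), the counts at positions $5,\dots,n-1$ each rise by at least $b-u^2$. This range is non-empty, as $n\ge6$. So $F$ increases by at least $\epsilon^3\big(\epsilon(b-u^2)-2\big)$, which is positive by (7).

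If $g$ has position $j$ with $5\le j<n$, then moving it to the end raises each count at positions $j,\dots,n-1$ by at least $b-u^2>0$. Hence $g$ comes last.

For $\varnothing\ne I\subseteq K$ we have $c_X(\Phi\cup I)=a+2+c_Y(I)+c_3(I)$, and $c_3(I)$ depends only on $|I|$. If $\pi$ is the order of $K$ in $\sigma$, then $F_X^\sigma(\epsilon)$ is therefore $\epsilon^3F_Y^\pi(\epsilon)$ plus terms independent of $\pi$. So $\pi$ is optimal for $Y$. □

This already determines the threshold.

**Theorem 3.4.** *For finite $q\ge2$ and $m\ge96(q+60)$,*

$$\frac{\theta_q}{m^2+40}\le C_q(m)\le\frac{\theta_q}{m^2}+\frac{128(q+60)}{m^3}.$$

*The upper bound is witnessed by tie-free data with six channels. Furthermore, $m^2C_\infty(m)\to6$ as $m\to\infty$.*

*Proof.* The lower bound is Theorem 2.8. For the upper bound, let $Y$ consist of three zero records with $k=2$. Then $n=6$ and $u=60$. By Lemmas 3.2 and 3.3, the descent path is not optimal for any $\epsilon$ above the stated bound. The last assertion follows from Theorem 2.8 and $C_\infty(m)\le C_q(m)$, since $\theta_q\to6$. □

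### 3.2. Application to Run-Time Complexity

SETH [3] asserts that for every $\eta>0$ there is an $h$ such that satisfiability of $h$-CNF formulas with variable set $V$ cannot be decided in time $O(2^{(1-\eta)|V|})$. To obtain a tight bound, we must spend only one channel per variable. We identify a truth assignment with its set of true variables.

**Lemma 3.5.** *Fix $h$. From an $h$-CNF formula $\varphi$ with variable set $V\neq\varnothing$, one can construct in polynomial time a binary data set $Y$ with $|V|+2$ channels and $|V|^{O(1)}$ records which has the following property. If $\varphi$ is satisfiable, then for every $\epsilon\in(0,1)$, every optimal permutation has a prefix $I$ such that $I\cap V$ satisfies $\varphi$.*

*Proof.* Remove repeated clauses, so that polynomially many in $|V|$ remain. Let $K=V\cup\{z,z'\}$ and $k=|K|$. We call $z,z'$ the *switches*. For $I\subseteq K$, let $\operatorname{viol}(I)$ be the number of clauses violated by $I\cap V$, and put

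$$Q(I)=\begin{cases}1-2\operatorname{viol}(I)&\text{if $I$ contains exactly one switch},\\0&\text{otherwise.}\end{cases}$$

Let $\xi_i$ be $1$ if $i\notin I$ and $0$ otherwise. Then $Q=(\xi_z+\xi_{z'}-2\xi_z\xi_{z'})(1-2\operatorname{viol})$ expands into a multilinear polynomial

$$Q=\sum_{|T|\le h+2}w_T\prod_{i\in T}\xi_i$$

with polynomially bounded integer coefficients. Put $W=1+\max|w_T|$. For each $T\subseteq K$ with $|T|\le h+2$, take $W+w_T$ records equal to the indicator word of $T$. Call these records *light*, and let $R$ be their number. Add $D=kR^2$ further zero records to obtain $Y$.

The indicator word of $T$ vanishes on $I$ exactly when $\prod_{i\in T}\xi_i=1$. So the number of light records vanishing on $I$ is $\beta_{|I|}+Q(I)$, where $\beta_\nu=W\sum_{t\le h+2}\binom{k-\nu}{t}$. Consequently,

$$c_Y(I)=D^2+2D\big(\beta_{|I|}+Q(I)\big)+e(I),\tag{8}$$

where $e(I)\in[0,R^2]$ counts the pairs of light records agreeing on $I$.

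We claim that for $I\subseteq V$ the number $e(I)$ depends only on $|I|$. Substituting $\xi_z=\xi_{z'}=1$ turns $Q$ into the zero polynomial. Hence $\sum_{Z\subseteq\{z,z'\}}w_{T\cup Z}=0$ for every $T\subseteq V$, where absent coefficients are zero. So the number of light records whose restriction to $V$ is the indicator word of $T$ depends only on $|T|$. The restricted light records are thus invariant, as a multiset, under permutations of $V$. This proves the claim.

Denote the common value for $|I|=\nu\le|V|$ by $e_\nu$, and put $e_\nu=0$ for $\nu>|V|$. Let $\pi$ be a permutation with prefixes $I_\nu$ and first switch at position $j$. By (8) and the claim,

$$F_Y^\pi(\epsilon)=F_0(\epsilon)+2D\sum_{\nu\ge j}Q(I_\nu)\epsilon^{\nu-1}+\sum_{\nu\ge j}\big(e(I_\nu)-e_\nu\big)\epsilon^{\nu-1},$$

where $F_0$ does not depend on $\pi$. The last sum has absolute value at most $kR^2\epsilon^{j-1}=D\epsilon^{j-1}$.

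If no prefix gives a satisfying assignment, then $Q(I_j)\le-1$ and $Q(I_\nu)\le0$ for all $\nu$. So $F_Y^\pi(\epsilon)<F_0(\epsilon)$. If $S\subseteq V$ satisfies $\varphi$, list first $S$, then $z,z'$, then the other variables. For this permutation $Q(I_j)=1$ and all other values of $Q$ vanish, so its value exceeds $F_0(\epsilon)$. The assertion follows. □

**Theorem 3.6.** *Fix a finite $q\ge2$ and a base $\epsilon=\epsilon(m)$ with*

$$\theta_qm^{-2}+m^{-5/2}\le\epsilon(m)<1$$

*for all large $m$. Under SETH, there is no $\eta>0$ for which an algorithm finds an optimal permutation for all tie-free $q$-ary data in time $2^{(1-\eta)n}m^{O(1)}$. A polynomial-time algorithm for this task would imply $\mathrm P=\mathrm{NP}$.*

*Proof.* Given an $h$-CNF formula, form $Y$ by Lemma 3.5. Apply Construction 3.1 with $m=(128v)^2+1$. This is admissible because $n\le u$, and it gives $128vm^{-3}<m^{-5/2}$. The resulting data are $q$-ary and tie-free, with $n=|V|+6$ and $m=|V|^{O(1)}$.

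By Lemmas 3.3 and 3.5, the formula is satisfiable if and only if some prefix of a given optimal permutation yields a satisfying assignment. This can be checked in polynomial time. An algorithm as in the theorem would thus decide $h$-CNF satisfiability in time $O(2^{(1-\eta/2)|V|})$ for every fixed $h$, contrary to SETH. The case $h=3$ gives the last assertion. □

The theorem covers every fixed base, such as $\epsilon=1/2$, and confirms the belief expressed in [2]. For rational bases of polynomial bit length, Dijkstra's algorithm ([2], Corollary 2.9) takes time $2^n(nm)^{O(1)}$, so the exponential factor is matched. When ties are allowed, no condition on the base is needed.

**Corollary 3.7.** *For binary data with ties allowed, the lower bounds of Theorem 3.6 hold for every choice of $\epsilon(m)\in(0,1)$. They also hold for finding one asymptotically optimal permutation.*

*Proof.* Use $Y$ from Lemma 3.5 directly. By Theorem 2.8, the elements of $\mathcal S$ are optimal for sufficiently small $\epsilon$, so the lemma applies to them too. □

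### 3.3. Application to Weight Queries

Both gradient descent and Dijkstra's algorithm see the data only through the weights of $\Gamma_\Delta$. Let a *query algorithm* be one which is given $N$, $m$ and $\epsilon$, and may ask adaptively for values $c(I)$. Its other computations are unrestricted. Clearly $2^n$ queries suffice. The following bound needs no complexity hypothesis, but uses large alphabets and exponentially many records.

**Theorem 3.8.** *Fix $\delta>0$. For every $n\ge7$ there is an $m=2^{O(n)}$ such that the following holds for every $\epsilon\in[(6+\delta)m^{-2},1)$. Suppose that a randomised query algorithm finds an optimal permutation with probability at least $1/2$ on all tie-free data with $n$ channels and $m$ records, over unrestricted alphabets. Then it makes at least $2^{n-7}-n$ queries in the worst case.*

*Proof.* Choose a finite $q$ with $\theta_q<6+\delta/2$. Let $|V|=n-6$, $K=V\cup\{z,z'\}$ and $k=|K|$. For $\varnothing\ne S\subseteq V$, define $Q_S(I)=0$ unless $I\subseteq K$ contains exactly one switch. In that case put $Q_S(I)=1$ if $I\cap V=S$, and $Q_S(I)=-1$ otherwise. By Möbius inversion,

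$$Q_S(I)=\sum_{T\supseteq I}w_T,\qquad w_T=\sum_{U\supseteq T}(-1)^{|U\setminus T|}Q_S(U),\qquad |w_T|\le2^k .$$

For each $T\subseteq K$, take $2^k+w_T$ pairs of records, the two records of a pair agreeing exactly on $T$. Every pair uses letters of its own, outside $\{0,\dots,q-1\}$. Since $Q_S(\varnothing)=0$, the resulting data set $Y_S$ has $2\cdot4^k$ records. For $I\ne\varnothing$,

$$c_{Y_S}(I)=2\cdot4^k+2^{2k-|I|+1}+2Q_S(I).\tag{9}$$

Listing first $S$, then $z,z'$, then the rest makes $\sum_\nu Q_S(I_\nu)\epsilon^{\nu-1}$ positive. A positive sum requires a prefix with $I_\nu\cap V=S$. So every optimal permutation for $Y_S$ has such a prefix.

As $S\ne\varnothing$, Equation (9) allows us to use one fixed $i^*\in V$ for all $S$. Apply Construction 3.1 with a common $m=2^{O(n)}$ satisfying $m\ge16vn$ and $128v/m<\delta/2$. This gives tie-free data sets $X_S$. By Lemma 3.3, every optimal permutation for $X_S$ has a prefix whose intersection with $V$ is $S$.

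Consider a query $I$. If $I\subseteq\Phi$, then the answer is independent of $S$. Otherwise no record of $Y_S$ agrees on $I$ with a record of another part. The answer is then $c_{Y_S}(I')$ plus a number independent of $S$, where $I'$ arises from $I$ by deleting $\Phi$ and replacing $g$ with $i^*$. By (9), the query reveals at most whether $I'\cap V=S$.

Take a deterministic algorithm making at most $t$ queries, and follow the run in which all these tests fail. This run tests at most $t$ sets $S$. The prefixes of its output have at most $|V|$ non-empty intersections with $V$. Hence the algorithm succeeds for at most $t+|V|$ of the $2^{|V|}-1$ choices of $S$.

For a randomised algorithm, averaging gives a choice of its random bits which succeeds for at least half of all $S$. Thus $t+n-6\ge(2^{n-6}-1)/2$, which implies the bound. □

## 4. Conclusion

For a fixed alphabet of $q$ letters, the range of bases on which gradient descent is guaranteed to find the optimal Baire distance ends at $(6+2/(q-1))\,m^{-2}+O(m^{-3})$. On tie-free data, the complexity changes from nearly linear to essentially $2^n$ within a window of relative width $O(m^{-1/2})$ around this value, the lower bound being conditional on SETH. With ties, the exponential lower bound persists in the limit $\epsilon\to0$.

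These are worst-case statements, and particular data may allow a much larger base. Theorem 2.8 nevertheless gives an explicit safe choice. For the $145\times145$ image used in [2], at 8-bit depth, every $\epsilon\le1.35\cdot10^{-8}$ has exactly $\mathcal S$ as its set of optimal permutations. We leave open whether the unconditional query bound also holds over a fixed alphabet, and how the threshold behaves for random data.
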